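# A Short Proof of the Dynamic ½-Regret Bound for Submodular Multi-Agent Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Liu et al. (2026a) on online task allocation with monotone submodular team utilities. The theorem states that the Partition Multilinear Extension (PME) $\tilde f$ is monotone and DR-submodular, that it satisfies a first-order gap inequality, and that projected stochastic gradient ascent on it has dynamic ½-regret $O(\sqrt{(1+\mathcal P_T)T})$. We base the proof on a derivative-free *mixing inequality*,

$$\tilde f((1-\lambda)\mathbf x+\lambda\mathbf y)\ \ge\ (1-2\lambda)\tilde f(\mathbf x)+\lambda\tilde f(\mathbf y).$$

It follows from one telescoping sum, and its derivative at $\lambda=0$ is the gap inequality. Monotonicity and DR-submodularity are two instances of a single observation, and one scalar recursion gives the regret bound. All constants of the original theorem are preserved.

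## 1 Introduction

In cooperative sensing, coverage, and tracking, each agent picks one action per round, and overlaps between agents make the team utility submodular. The tasks and the team itself may change over time. Liu et al. (2026a) analyze this setting through the PME, the expected utility when agents randomize independently. Their main result, Theorem 2 of that paper, shows that projected stochastic gradient ascent collects half of the stagewise optimum, up to an error controlled by the motion of the optimal policies.

The factor ½ comes from the gap inequality

$$\langle\nabla\tilde f(\mathbf x),\mathbf y-\mathbf x\rangle\ \ge\ \tilde f(\mathbf y)-2\tilde f(\mathbf x).$$

For DR-submodular functions on a cube, one proves this by passing through the coordinatewise maximum $\mathbf x\vee\mathbf y$. That point generally lies outside the domain of the PME. The existing proof therefore works with sampled joint actions. It bounds the gain from inserting one joint action into another, separately bounds the losses from deleting single agents, and then identifies the averages of both sums with gradient terms. A Hessian computation supplies DR-submodularity. For a concave function, by contrast, the first-order inequality is just the derivative of the inequality that defines concavity. This suggests a question:

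*Does the PME satisfy an elementary substitute for concavity, valid along every segment of its domain, from which the guarantee follows?*

It does. A point on the segment from $\mathbf x$ to $\mathbf y$ describes a team in which each agent tosses a coin to choose between two policies. One additive lower bound on the utility controls all outcomes of the coins at once. Our contributions are as follows.

1. We prove the mixing inequality (Lemma 2). It yields the gap inequality without separate insertion and deletion estimates and without any formula for the gradient.
2. We use the fact that a partial derivative of a PME is again a PME (Lemma 1). DR-submodularity then becomes an instance of monotonicity, and no Hessian is needed.
3. We deduce the full dynamic-regret theorem from one recursion (Theorem 2). The stagewise guarantee (Theorem 1) is its stationary case.

The only outside result we use is that Euclidean projection onto a closed convex set does not increase the distance to any point of that set.

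**Related work.** *Continuous relaxations.* The PME is a categorical analogue of the multilinear extension (Calinescu et al., 2011). It also appears as the policy-based extension of Zhang et al. (2025), who prove its gradient formula, its DR property, and a ½-guarantee for stationary points. They point out that the lattice argument of Hassani et al. (2017) does not apply to it. Liu et al. (2026b,c) use the PME for mirror ascent and budgeted feedback.

*Local search and games.* The insertion and deletion estimates go back to Fisher et al. (1978) and Vetta (2002). They underlie welfare guarantees for no-regret play (Blum et al., 2008; Roughgarden, 2015). The closest precedent for our approach is Bruggmann and Zenklusen (2019), who obtain the factor ½ for discrete local optima from convexity of the Lovász extension.

*Borrowed techniques.* The additive lower bound in Lemma 2 is the greedy vector of Edmonds (1970). Lower bounds of this kind on the value of a random set are classical (Lovász, 1983; Feige et al., 2011; Vondrák, 2013). The final recursion is a streamlined form of the argument of Zinkevich (2003), which Chen et al. (2018) adapted to ½-regret. What we add is the mixing inequality for the PME, which we have not seen stated before, and the resulting route to the theorem. Appendix A compares the proofs.

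## 2 Problem Formulation: Submodular Teams in Open Systems

We use the model of Liu et al. (2026a).

**Agents and joint actions.** In round $t\in[T]$ the system is in state $s_t$, with a finite set $\mathcal N_t$ of active agents. Agent $i$ owns a finite nonempty set $\Omega_{i,t}$ of agent-action pairs, and $\Omega_t$ is the disjoint union of these sets. The family $\mathcal I_t$ consists of the sets $A\subseteq\Omega_t$ with at most one element from each $\Omega_{i,t}$. We write $A^{-i}=A\setminus\Omega_{i,t}$. The next state may depend on the executed joint action.

**Categorical policies.** Let

$$\mathcal P(\mathcal I_t)=\Big\{\mathbf x\in\mathbb R_{\ge0}^{\Omega_t}:\ \sum_{e\in\Omega_{i,t}}x_e\le1\ \text{ for all } i\in\mathcal N_t\Big\},$$

and let $\mathcal F_t$ be the face on which all these sums equal one. Under the distribution $\mathcal D(\mathbf x)$ on $\mathcal I_t$, agents act independently: agent $i$ picks $e\in\Omega_{i,t}$ with probability $x_e$ and idles with the remaining probability.

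**Team utilities.** The stage utility is $F_t(\cdot\,;s_t):2^{\Omega_t}\to\mathbb R_{\ge0}$. We omit $s_t$ from the notation and put

$$F_t(e\mid A)=F_t(A\cup\{e\})-F_t(A),\qquad \mathrm{OPT}_t=\max_{A\in\mathcal I_t}F_t(A).$$

**Assumption 1.** In every round and state, $F_t(\emptyset)=0$, and

$$F_t(e\mid A)\ \ge\ F_t(e\mid A')\ \ge\ 0\qquad\text{for all }A\subseteq A'\subseteq\Omega_t\setminus\{e\}.$$

The marginal gains are uniformly bounded.

Thus $F_t$ is normalized, submodular, and monotone. Boundedness serves only to keep the expectations and constants below finite.

## 3 Two Facts About the Partition Multilinear Extension

In this section the round and the state are fixed, and we drop the index $t$. The proofs are in Appendix B.

### 3.1 Derivatives Are Again Extensions

It helps to extend arbitrary set functions, and not only the utility.

**Definition 1 (PME).** The PME of a function $H:\mathcal I\to\mathbb R$ is the polynomial

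$$\widetilde H(\mathbf x)=\mathbb E_{A\sim\mathcal D(\mathbf x)}[H(A)],\qquad\mathbf x\in\mathcal P(\mathcal I).$$

We write $\tilde f$ for the PME of $F$.

For $e\in\Omega_i$, define $\Delta_eH(A)=H(A^{-i}\cup\{e\})-H(A^{-i})$. In particular, $\Delta_eF(A)=F(e\mid A^{-i})$ is the difference reward of $e$.

**Lemma 1 (Differentiation).** *For every $H$ and $e$, the polynomial $\widetilde H$ is affine in $x_e$, with slope $\partial_e\widetilde H=\widetilde{\Delta_eH}$. Consequently, if $H$ is nondecreasing under inclusion, then $\widetilde H$ is nondecreasing on $\mathcal P(\mathcal I)$.*

The choice $H=F$ will give monotonicity of $\tilde f$, and the choice $H=-\Delta_eF$ will give DR-submodularity.

### 3.2 The Mixing Inequality

The next result takes the place of concavity.

**Lemma 2 (Mixing Inequality).** *Under Assumption 1, for all $\mathbf x,\mathbf y\in\mathcal P(\mathcal I)$ and $\lambda\in[0,1]$,*

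$$\tilde f((1-\lambda)\mathbf x+\lambda\mathbf y)\ \ge\ (1-2\lambda)\tilde f(\mathbf x)+\lambda\tilde f(\mathbf y).\tag{1}$$

Concavity would be the same statement with $1-\lambda$ in place of $1-2\lambda$. The coefficient 2 is the source of the approximation factor ½.

The usual two-agent coverage example shows that this coefficient cannot be lowered. Let $F$ count covered targets. Under $\mathbf x$, the first agent covers target $p$ and the second covers nothing. Under $\mathbf y$, the first covers target $q$ and the second covers $p$. Then $\tilde f(\mathbf x)=1$ and $\tilde f(\mathbf y)=2$, and the two sides of (1) are $1+\lambda^2$ and $1$.

## 4 Main Results: Approximation and Regret Guarantees

Theorems 1 and 2 below are the theorems with the same numbers in Liu et al. (2026a). Their new proofs are in Appendix C.

### 4.1 The Algorithm SubMAPG-$x$

Assign each agent a fixed block of coordinates and pad inactive coordinates with zeros. All faces $\mathcal F_t$ then become compact convex subsets of one Euclidean space. Gradients are padded in the same way, and $\Pi$ denotes Euclidean projection.

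Given $\mathbf x_1\in\mathcal F_1$ and $\eta>0$, round $t$ of SubMAPG-$x$ proceeds as follows.

1. Sample and execute $A_t\sim\mathcal D(\mathbf x_t)$.
2. Set $(\mathbf g_t)_e=F_t(e\mid A_t^{-i})$ for every $i\in\mathcal N_t$ and $e\in\Omega_{i,t}$.
3. If $t<T$, set $\bar{\mathbf x}_{t+1}=\Pi_{\mathcal F_t}(\mathbf x_t+\eta\mathbf g_t)$ and $\mathbf x_{t+1}=\Pi_{\mathcal F_{t+1}}(\bar{\mathbf x}_{t+1})$.

The guarantees involve three constants. Let $D$ be the diameter of the union of the faces, let $G$ be the supremum of $\|\nabla\tilde f_t(\mathbf x)\|$ over rounds, states, and $\mathbf x\in\mathcal F_t$, and let

$$\sigma^2=\max_{t\in[T]}\mathbb E\|\mathbf g_t-\nabla\tilde f_t(\mathbf x_t)\|^2.$$

Step sizes given by a formula are understood to be positive and finite.

### 4.2 Guarantee for a Fixed Stage

First suppose that the update is repeated on a single objective. Here $\sigma^2$ bounds the variance along the repeated updates.

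**Theorem 1 (Stagewise Approximation).** *Under Assumption 1, fix a round $t$ and its state, and let $D_t$ be the diameter of $\mathcal F_t$. Starting from $\mathbf x_0\in\mathcal F_t$, iterate $\mathbf x_{k+1}=\Pi_{\mathcal F_t}(\mathbf x_k+\eta\mathbf g_k)$, where $\mathbf g_k$ is the vector of difference rewards sampled at $\mathbf x_k$ and $\eta=D_t/\sqrt{K(G^2+\sigma^2)}$. Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E[\tilde f_t(\mathbf x_k)]\ \ge\ \frac12\mathrm{OPT}_t-\frac{D_t\sqrt{G^2+\sigma^2}}{2\sqrt K}.\tag{2}$$

By Definition 1, the left side is the expected utility obtained by executing a uniformly chosen iterate.

### 4.3 Guarantee for a Changing System

Let $\mathbf x_t^*$ maximize $\tilde f_t$ over $\mathcal F_t$ at the realized state. As in the original analysis, this point is determined by the history before $A_t$ is sampled.

**Definition 2 (Regret and Path Length).** With expectations taken over the run of the algorithm,

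$$\mathrm{Regret}_T^{1/2}=\sum_{t=1}^T\mathbb E\Big[\tfrac12\mathrm{OPT}_t-F_t(A_t)\Big],\qquad\mathcal P_T=\mathbb E\sum_{t=1}^{T-1}\|\mathbf x_t^*-\mathbf x_{t+1}^*\|.$$

**Theorem 2 (Dynamic Regret Bound).** *Under Assumption 1, the following statements hold.*

*(i) Each $\tilde f_t$ is nonnegative, monotone, and DR-submodular on $\mathcal P(\mathcal I_t)$. The last property means that the gain from raising one coordinate by a fixed amount is nonincreasing in the starting point.*

*(ii) For all $\mathbf x,\mathbf y\in\mathcal P(\mathcal I_t)$, and in particular on $\mathcal F_t$,*

$$\tfrac12\tilde f_t(\mathbf y)-\tilde f_t(\mathbf x)\ \le\ \tfrac12\langle\nabla\tilde f_t(\mathbf x),\mathbf y-\mathbf x\rangle.\tag{3}$$

*(iii) For every $\eta>0$, SubMAPG-$x$ satisfies*

$$\mathrm{Regret}_T^{1/2}\ \le\ \frac{D^2}{4\eta}+\frac{D\mathcal P_T}{2\eta}+\frac{\eta T(G^2+\sigma^2)}4.\tag{4}$$

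*If $\eta=\sqrt{D(D+2\mathcal P_T)/(T(G^2+\sigma^2))}$, then*

$$\mathrm{Regret}_T^{1/2}\ \le\ \tfrac12\sqrt{D(D+2\mathcal P_T)\,T(G^2+\sigma^2)}.\tag{5}$$

The bound (5) is $o(T)$ when $D$, $G$, and $\sigma$ stay bounded and $\mathcal P_T=o(T)$. The quantities $\mathcal P_T$ and $\sigma$ depend on the run. To fix $\eta$ in advance, one may replace them by upper bounds in both the step size and (5).

The proof gives slightly more than the original statement. Inequality (3) holds on the whole polytope, and $D$ may be replaced by the largest diameter of a single face.

## 5 Conclusion

The PME of a monotone submodular utility satisfies the concavity inequality with one coefficient doubled. This fact has an elementary proof, and it accounts for the factor ½ in the guarantees for SubMAPG-$x$. Once it is available, the analysis proceeds as it does for concave objectives, even when agents and actions change between rounds.

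# Appendix

## A Comparison with Existing Proofs

| Step | Liu et al. (2026a) | This paper |
|---|---|---|
| Gradient formula | Product rule in three cases | One conditioning |
| DR-submodularity | Hessian in two cases, then a line integral | Monotonicity applied to $-\Delta_eF$ |
| Submodular estimate | Separate insertion and deletion bounds | One telescoping sum |
| Passage to (3) | Two expectations matched with the gradient formula | The limit $\lambda\downarrow0$ |
| Moving comparator | Regrouped potentials and distances across faces | One scalar recursion |
| Stagewise bound | Separate online-gradient analysis | The case $\mathcal P_T=0$ |

The later treatment of Liu et al. (2026b, Proposition 1) retains the Hessian argument. The game-theoretic route uses the same insertion and deletion bounds as the original proof. Theorem 4 of Bruggmann and Zenklusen (2019) could replace those two bounds. However, it relies on the equality of the Lovász extension with the convex closure and on a three-case evaluation of that extension, and the passage from sets to PME gradients would still be needed. Lemma 2 requires none of these steps.

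## B Proofs for Section 3

### B.1 Proof of Lemma 1

Let $A\sim\mathcal D(\mathbf x)$. Averaging first over the choice of agent $i$ gives

$$\widetilde H(\mathbf x)=\mathbb E[H(A^{-i})]+\sum_{e\in\Omega_i}x_e\,\mathbb E[\Delta_eH(A)].$$

The expectations on the right involve only $A^{-i}$, so they do not depend on the coordinates of agent $i$. This proves the first claim. If $H$ is nondecreasing, then every $\Delta_eH$ is nonnegative. Hence $\nabla\widetilde H\ge0$ on the convex set $\mathcal P(\mathcal I)$, and $\widetilde H$ is nondecreasing there. ∎

### B.2 Proof of Lemma 2

Draw $A\sim\mathcal D(\mathbf x)$ and $Y\sim\mathcal D(\mathbf y)$ independently. Each agent tosses an independent coin, and adopts its choice in $Y$ with probability $\lambda$ and its choice in $A$ otherwise. The resulting set $R\subseteq A\cup Y$ has distribution $\mathcal D((1-\lambda)\mathbf x+\lambda\mathbf y)$.

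Condition on $A$ and $Y$, and order $A\cup Y$ with the elements of $A$ first. Let $S_e$ be the set of predecessors of $e$, and give $e$ the weight $w_e=F(e\mid S_e)\ge0$. Telescoping in this order and using submodularity,

$$F(R)=\sum_{e\in R}F(e\mid R\cap S_e)\ \ge\ \sum_{e\in R}w_e.$$

The elements of $A$ have total weight $F(A)$, and each lies in $R$ with probability at least $1-\lambda$. The remaining elements have total weight $F(A\cup Y)-F(A)\ge F(Y)-F(A)$, and each lies in $R$ with probability $\lambda$. Therefore

$$\mathbb E[F(R)\mid A,Y]\ \ge\ (1-\lambda)F(A)+\lambda\big(F(Y)-F(A)\big).$$

Averaging over $A$ and $Y$ gives (1). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

**(i) Structure.** Nonnegativity is inherited from $F_t$, and Lemma 1 with $H=F_t$ gives monotonicity. By submodularity, $H=-\Delta_eF_t$ is also nondecreasing, so Lemma 1 shows that $\partial_e\tilde f_t=\widetilde{\Delta_eF_t}$ is nonincreasing. Raising $x_e$ by $h\ge0$ gains exactly $h\,\partial_e\tilde f_t(\mathbf x)$, so $\tilde f_t$ is DR-submodular.

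**(ii) Gap inequality.** Subtract $\tilde f_t(\mathbf x)$ from both sides of (1), divide by $2\lambda$, and let $\lambda\downarrow0$.

**(iii) Regret.** Condition on the history just before $A_t$ is sampled, which fixes $s_t$, $\mathbf x_t$, and $\mathbf x_t^*$. Then $F_t(A_t)$ has mean $\tilde f_t(\mathbf x_t)$, and $\mathbf g_t$ has mean $\nabla\tilde f_t(\mathbf x_t)$ by Lemma 1. In particular, the regret is the sum of the numbers

$$\ell_t=\mathbb E\big[\tfrac12\mathrm{OPT}_t-\tilde f_t(\mathbf x_t)\big].$$

Moreover, $\tilde f_t(\mathbf x_t^*)\ge\mathrm{OPT}_t$, because giving arbitrary actions to the idle agents of an optimal set produces a vertex of $\mathcal F_t$ of no smaller value. Inequality (3) and the mean-variance decomposition now give, respectively,

$$\mathbb E\langle\mathbf g_t,\mathbf x_t^*-\mathbf x_t\rangle\ \ge\ 2\ell_t,\qquad\mathbb E\|\mathbf g_t\|^2\ \le\ G^2+\sigma^2.\tag{6}$$

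Put

$$r_t=\|\mathbf x_t-\mathbf x_t^*\|\le D,\qquad q_t=\|\mathbf x_t+\eta\mathbf g_t-\mathbf x_t^*\|,\qquad\delta_t=\|\mathbf x_t^*-\mathbf x_{t+1}^*\|,$$

with $r_{T+1}=\delta_T=0$. For $t<T$, the two projections and the triangle inequality give

$$r_{t+1}\ \le\ \|\bar{\mathbf x}_{t+1}-\mathbf x_{t+1}^*\|\ \le\ \|\bar{\mathbf x}_{t+1}-\mathbf x_t^*\|+\delta_t\ \le\ q_t+\delta_t.$$

Hence $r_{t+1}^2-q_t^2\le2r_{t+1}(r_{t+1}-q_t)\le2D\delta_t$, and this also holds trivially for $t=T$. Expanding $q_t^2$ and using (6), we obtain the recursion

$$\mathbb E[r_{t+1}^2]\ \le\ \mathbb E[r_t^2]-4\eta\,\ell_t+\eta^2(G^2+\sigma^2)+2D\,\mathbb E[\delta_t].$$

Summing over $t\in[T]$ yields

$$4\eta\sum_{t=1}^T\ell_t\ \le\ D^2+2D\mathcal P_T+\eta^2T(G^2+\sigma^2).$$

This is (4), and substituting the stated step size gives (5). ∎

### C.2 Proof of Theorem 1

Apply the proof of part (iii) to $K$ identical rounds with a constant maximizer, so that $\mathcal P_K=0$ and $D=D_t$. That proof uses the estimator only through (6), so the sets $A^{-i}$ may be sampled jointly or separately for different agents. The prescribed step size is the one in (5), and dividing (5) by $K$ gives (2). ∎
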